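# Volume-uniform error bounds for the inexact SMD algorithm in infrared-regulated lattice QCD at arbitrary coupling

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Master-field simulations [1] estimate expectation values in lattice QCD through translation averages in a single gauge field on a very large lattice. The accept-reject step of the stochastic molecular dynamics (SMD) algorithm [2] is then a handicap, because it forces the step size $\epsilon$ to decrease with the volume $V$. Lüscher [3] proved that, for small $\epsilon$, the algorithm still has a unique stationary state when the step is dropped. His theorem does not say how close this state is to QCD, nor whether thermalization takes a time that stays bounded as $V\to\infty$. The evidence on the step-size errors in ref. [1] is numerical and limited to the pure gauge theory. The subsequent simulations with quarks [4] kept the accept-reject step.

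In this note the inexact algorithm is analysed uniformly in the volume, at any fixed coupling and without a mixing hypothesis. The theory is two-flavour QCD with a Dirac operator whose inverse is bounded, as in ref. [3]. There are two main results.

* Consider a local observable whose infinite-volume expectation value is unambiguous, in the sense that there is no first-order transition in the associated source. Then a single generated field yields this value to any prescribed accuracy, with probability tending to 1 as $V\to\infty$. The required step size and number of update cycles are independent of the volume and of the initial gauge field. The general error bound decreases logarithmically in $1/\epsilon$ and in the simulation time.
* For small $\epsilon$, the stationary state satisfies the Schwinger–Dyson equations of QCD up to $\mathrm{O}(\epsilon^p)$, uniformly in the volume, where $p$ is the order of the integrator. If the theory moreover obeys a volume-independent logarithmic Sobolev inequality, the bias of every local observable is $\mathrm{O}(\epsilon^p)$.

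The closest earlier results are dimension-independent bias bounds for unadjusted algorithms. These assume contractivity [5], a logarithmic Sobolev inequality [6,7] or, in the recent treatment of the Hamiltonian algorithms [8], a strongly convex action. For four-dimensional non-Abelian gauge theories, hypotheses of this kind appear to have been verified only at strong coupling [9]. Statements valid at all temperatures are known for exact continuous-time dynamics, through Holley's free-energy method [10–12]. They rely on the monotonicity of the free energy, which the integration errors destroy. The present case has two further difficulties: the noise does not act on the gauge field, and the quark force is unbounded and of infinite range.

## 2. Algorithm and results

### 2.1 Lattice theory

The lattice is four-dimensional and periodic, with $V$ points and distance $|x-y|$. The gauge group SU($N$) carries the bi-invariant metric in which the generators $T^a$ are orthonormal, and $\partial^a_{x,\mu}$ is the derivative along $U(x,\mu)\to \mathrm{e}^{\tau T^a}U(x,\mu)$. The Hamilton function is

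$$H=\tfrac12(\pi,\pi)+S_{\rm G}(U)+S_{\rm pf}(U,\phi),\qquad S_{\rm pf}=(D^{-1}\phi,D^{-1}\phi). \tag{2.1}$$

**Assumption 2.1:** *The theory is translation invariant. The gauge action density and the kernel $D(x,y)$ are smooth functions of the link variables within a fixed distance from $x$, and $D(x,y)$ vanishes if $|x-y|$ exceeds this distance. These functions, their derivatives of any given order and the operator norm of $D^{-1}$ are bounded independently of $U$ and of the lattice size.*

This assumption is made throughout. It holds for the usual gauge actions at any coupling and for the (improved) Wilson–Dirac operator with any non-zero twisted mass. The pure gauge theory is obtained by omitting $\phi$.

Let $v$ be the real field formed by $\pi$ and by $\sqrt2$ times the real and imaginary parts of $\chi=D^{-1}\phi$. States are written as $s=(v,U)$. The distribution proportional to $\mathrm{e}^{-H}\mathrm{d}\pi\,\mathrm{d}U\,\mathrm{d}\phi$ then factorizes,

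$$P=\mathcal N\otimes P_0,\qquad P_0\propto \mathrm{e}^{-S}\mathrm{d}U,\qquad S=S_{\rm G}-\ln\det D^\dagger D, \tag{2.2}$$

where $\mathcal N$ is the standard normal distribution. Expectation values in $P_0$ are denoted by $\langle\cdot\rangle$.

### 2.2 Update cycle

The integrator $I_\epsilon$ is a fixed palindromic product of the elementary steps

$$\pi\to\pi-\tau\,\partial S_{\rm G},\qquad \pi\to\pi-\tau\,\partial S_{\rm pf},\qquad U\to \mathrm{e}^{\tau\pi}U, \tag{2.3}$$

all taken at fixed $\phi$ and with $\tau$ proportional to $\epsilon$. It has order $p\ge2$, i.e. on any given lattice it agrees with the Hamiltonian flow up to $\mathrm{O}(\epsilon^{p+1})$. It preserves $\mathrm{d}\pi\,\mathrm{d}U\,\mathrm{d}\phi$ and satisfies $I_\epsilon\Theta I_\epsilon=\Theta$, where $\Theta$ reverses the sign of $\pi$.

In the variables $(v,U)$, the cycle $s_j\to s_{j+1}$ of the algorithm of ref. [3], without accept-reject step, reads

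$$(\tilde v_j,U_{j+1})=I_\epsilon s_j,\qquad v_{j+1}=c_1\tilde v_j+c_2\zeta_{j+1}. \tag{2.4}$$

Here $c_1=\mathrm{e}^{-\gamma\epsilon}$, $c_1^2+c_2^2=1$, the friction $\gamma>0$ is fixed and $0<\epsilon\le1$. The second step is called the rotation. The fields $v_0,\zeta_1,\zeta_2,\ldots$ are standard normal and independent of each other and of the initial gauge field $U_0$, which is arbitrary. The distribution of $U_n$, at simulation time $t=n\epsilon$, is denoted by $\nu_n$.

By ref. [3], there is an $\epsilon_{\max}\in(0,1]$, independent of the lattice size, such that for $\epsilon\le\epsilon_{\max}$ the distribution of $s_n$ converges in total variation to a unique stationary distribution. Its gauge-field marginal is denoted by $\nu_\infty$.

### 2.3 Local fields

Let $i$ label the components of $v$ and the link directions $(x,\mu,a)$. The associated lattice point is $x_i$ and the associated derivative $\partial_i$. A family of smooth functions $f_x(s)$ is called *local* if, for every $k\ge0$, there are $C,m>0$ and $r\ge1$ such that

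$$|\partial_{i_1}\cdots\partial_{i_k}f_x|\le C\,\mathrm{e}^{-m\sum_l|x-x_{i_l}|}\,W_x,\qquad W_x=\sum_y \mathrm{e}^{-m|x-y|}(1+|v(y)|)^r. \tag{2.5}$$

The constants must not depend on $x$, on the lattice size or on any parameters (such as $\epsilon$) that $f$ carries.

A *local observable* is a real local field $\mathcal O_x(U)$ consisting of the translates of $\mathcal O_0$. Wilson loops and hadron propagators at fixed separation are examples (see subsect. 3.1). The translation average and its generating function are

$$\overline{\mathcal O}=\frac1V\sum_x\mathcal O_x,\qquad w_V(\lambda)=\frac1V\ln\big\langle \mathrm{e}^{\lambda V\overline{\mathcal O}}\big\rangle. \tag{2.6}$$

For random fields, with $\mathrm E$ denoting the expectation, set

$$\|f\|_q=\Big\{\frac1V\sum_x\mathrm E|f_x|^q\Big\}^{1/q},\qquad d(s,s')=\|d_x(s,s')\|_2, \tag{2.7}$$

where $d_x$ is the Riemannian distance between the variables attached to $x$. The same notation is used for non-random fields and for gauge fields alone.

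Constants $C,c,m$ may change from line to line. They depend on the action, the integrator, $\gamma$ and the local fields considered, but never on the lattice size, $\epsilon$, $n$ or $U_0$.

### 2.4 Statement of the results

The first theorem says that the algorithm is very unlikely to produce fields of a kind that is exponentially suppressed in QCD.

**Theorem 2.2:** *There are constants $C,\alpha>0$ with the following property. Let*

$$M=\min\{t,1/\epsilon,V\}\ge2,\qquad \theta=C(\ln M)^{-1/3}. \tag{2.8}$$

*Then every measurable set $A$ of gauge fields with $\nu_n(A)>\exp(-V^\alpha)$ satisfies*

$$P_0\{U\mid d(U,A)\le C\epsilon\}\ge \mathrm{e}^{-\theta V}. \tag{2.9}$$

*If $\epsilon\le\epsilon_{\max}$, this also holds for $n=t=\infty$.*

**Corollary 2.3:** *Let $\mathcal O$ be a local observable and $\lambda>0$. With $M\ge2$ and $\theta$ as above, the inequalities*

$$-\frac{w_V(-\lambda)+2\theta}{\lambda}-C\epsilon\;\le\;\overline{\mathcal O}(U_n)\;\le\;\frac{w_V(\lambda)+2\theta}{\lambda}+C\epsilon \tag{2.10}$$

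*hold with probability at least $1-2\exp(-V^\alpha)$.*

*Consider, in particular, a sequence of lattices with $V\to\infty$ along which $w_V$ converges pointwise to a function $w$. For any $\delta>0$ there are $\epsilon_0,t_0,V_0>0$ such that*

$$w'(0-)-\delta\le\overline{\mathcal O}(U_n)\le w'(0+)+\delta \tag{2.11}$$

*with probability at least $1-2\exp(-V^\alpha)$, for all $\epsilon\le\epsilon_0$, $t\ge t_0$, $V\ge V_0$ and all initial gauge fields. If $w$ is differentiable at $0$, both derivatives are equal to $\lim_{V\to\infty}\langle\mathcal O_0\rangle$.*

The functions $w_V$ are convex and uniformly Lipschitz, so every sequence of lattices has a subsequence along which they converge. A kink of $w$ at the origin is a first-order transition in the source $\lambda$.

**Theorem 2.4:** *For every local observable $\mathcal O$ and all $\epsilon\le\epsilon_{\max}$,*

$$\Big|\int\nu_\infty(\mathrm{d}U)\,\big\{\partial^a_{x,\mu}\mathcal O_x-\mathcal O_x\,\partial^a_{x,\mu}S\big\}\Big|\le C\epsilon^p. \tag{2.12}$$

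The same integral vanishes in the exact theory. An additional hypothesis is needed only for the last result.

**Corollary 2.5:** *Suppose $P_0$ satisfies the logarithmic Sobolev inequality (4.2) with a constant independent of the lattice size. Then, for every local observable and all $\epsilon\le\epsilon_{\max}$,*

$$\Big|\int\nu_\infty(\mathrm{d}U)\,\mathcal O_x-\langle\mathcal O_x\rangle\Big|\le C\epsilon^p. \tag{2.13}$$

## 3. Locality and boundedness

### 3.1 Expansion of the integrator

The weight $W_x$ has two useful properties. By Jensen's inequality, any power of it is bounded by $CW_x$ with a larger $r$. Moreover $W_y\le \mathrm{e}^{m|x-y|}W_x$, where $m$ may be decreased at will. In the following, the values of $m$ and $r$ in $W_x$ are adjusted without comment.

A kernel $k(x,y)$ is called local if it satisfies (2.5) with an extra factor $\mathrm{e}^{-m|x-y|}$. The derivative of a local field is a local kernel. The product rule and the two properties of $W_x$ show that sums, products and contractions $\sum_yk(x,y)f_y$ of local fields and kernels are local. By the chain rule, $f_x(\Phi(s))$ is local if $f$ and the components of the map $\Phi$ are. Averaging over the noise in a rotation also preserves locality.

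Let $\mathcal L$ be the generator of the exact Hamiltonian flow and $\Delta H(s)=H(I_\epsilon s)-H(s)$.

**Lemma 3.1:** *The field $\partial S$ is local and $\mathcal L$ preserves locality. For any local $f$ and $k\le p$,*

$$f_x(I_\epsilon s)=\sum_{l=0}^k\frac{\epsilon^l}{l!}\mathcal L^lf_x(s)+\epsilon^{k+1}r_x(s),\qquad \Delta H(s)=\epsilon^{p+1}\sum_xe_x(s), \tag{3.1}$$

*where $r_x$ and $e_x$ are local uniformly in $\epsilon$.*

Proof: Conjugating $D$ with the multiplication operator $\mathrm{e}^{m|\cdot-y|}$ changes it by an operator of norm $\mathrm{O}(m)$. For small $m$ the result therefore has a uniformly bounded inverse, so that $|D^{-1}(x,y)|\le C\mathrm{e}^{-m|x-y|}$ (this is the Combes–Thomas argument [13]). Repeated use of $\partial D^{-1}=-D^{-1}(\partial D)D^{-1}$ shows that $D^{-1}$ is a local kernel. Hence

$$\partial S_{\rm pf}=-2\,\mathrm{Re}\,(\chi,D^{-1}(\partial D)\chi),\qquad \partial S=\partial S_{\rm G}-2\,\mathrm{Re}\,\mathrm{Tr}\{D^{-1}\partial D\} \tag{3.2}$$

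are local, the first derivative being taken at fixed $\phi$.

A link update $U\to\tilde U$ transforms $\chi$ into $D(\tilde U)^{-1}D(U)\chi$. Each step (2.3) is thus a map with local components, and it is the flow of a vector field $Y$ with local components. Both $Y$ and $\mathrm{e}^{\tau Y}$ (for bounded $\tau$) therefore preserve locality. So does $\mathcal L$, which is the sum of the three vector fields.

Composition with $I_\epsilon$ is a finite product of operators $\mathrm{e}^{\tau Y}$, and differentiation with respect to $\epsilon$ inserts factors $Y$. All $\epsilon$-derivatives of $f_x(I_\epsilon s)$ are thus local. Furthermore, $YH$ is a lattice sum of a local field, and consequently so are $\mathrm{e}^{\tau Y}H-H$ and all $\epsilon$-derivatives of $H(I_\epsilon s)$. Through order $\epsilon^p$ the Taylor coefficients are those of the exact flow, which conserves $H$. Taylor's formula with integral remainder now gives (3.1). □

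Note that, by eq. (3.2), $\partial S$ is the average of the total force $\partial S_{\rm G}+\partial S_{\rm pf}$ over normally distributed $v$.

### 3.2 Mean values of local fields

**Lemma 3.2:** *For any local field $f$ there is a $q$ such that arbitrary random states $s,s'$ satisfy*

$$\|f(s)\|_4\le C,\qquad \|f(s)-f(s')\|_1\le C\,d(s,s'),\qquad \|f(s)-f(s')\|_2\le C\,d(s,s')^{3/4}, \tag{3.3}$$

*where $C$ depends on the states only through an upper bound on $\|v\|_q$ and $\|v'\|_q$.*

Proof: Any given norm $\|W\|_k$ is bounded in terms of $\|v\|_{kr}$, which proves the first inequality. Integration along a shortest geodesic gives

$$|f_x(s)-f_x(s')|\le C\{W_x(v)+W_x(v')\}\sum_y\mathrm{e}^{-m|x-y|}d_y(s,s'). \tag{3.4}$$

The sum over $y$ has $\|\cdot\|_2$ norm at most $Cd(s,s')$. Hölder's inequality, with the weight measured in $\|\cdot\|_{12}$, then yields $\|f(s)-f(s')\|_{12/7}\le Cd(s,s')$. This implies the second inequality. The third follows from $\|\cdot\|_2\le\|\cdot\|_{12/7}^{3/4}\|\cdot\|_4^{1/4}$. □

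### 3.3 Moments of the momentum and pseudo-fermion fields

The moment bounds will be needed even after conditioning on a rare event.

**Lemma 3.3:** *Let $q\ge2$ and let $\mathcal E$ be an event of probability at least $\mathrm{e}^{-\Lambda}$, where $\Lambda=V^{1/q}$. In the process conditioned on $\mathcal E$, one has $\|v_j\|_q\le C_q$ for all $j$.*

Proof: First consider a random vector $Z$ with $\mathfrak n\le CV$ real components which, before conditioning, satisfies

$$\mathrm E\,\mathrm{e}^{(z,Z)}\le \mathrm{e}^{\sigma^2(z,z)/2}\quad\text{for all }z. \tag{3.5}$$

Averaging over Gaussian vectors $z$ supported on a set $B$ of $k$ components gives $\mathrm E\exp\{|Z_B|^2/4\sigma^2\}\le2^{k/2}$. Let $Z^*_k$ be the $k$-th largest modulus of the components. Summing over all such sets $B$, one obtains

$$\mathrm E\exp\{kZ_k^{*2}/4\sigma^2\}\le(4\mathfrak n/k)^k. \tag{3.6}$$

Conditioning increases this expectation by at most a factor $\mathrm{e}^\Lambda$. By Jensen's inequality, the conditional expectation of $\exp\{Z_k^{*2}/4\sigma^2\}$ is then at most $\mathrm{e}^{\Lambda/k}4\mathfrak n/k$. Hence

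$$\sum_k\mathrm E\big[(Z^*_k)^{2q}\,\big|\,\mathcal E\big]\le C\sum_{k=1}^{\mathfrak n}\{1+\ln(4\mathfrak n/k)+\Lambda/k\}^q\le C(V+\Lambda^q)\le CV. \tag{3.7}$$

The field $\phi_j$ changes only in the rotations. Each rotation multiplies it by $c_1$ and adds a centred field that is Gaussian given the past, with covariance at most $Cc_2^2$. Successive conditioning and $c_1^2+c_2^2=1$ show that $\phi_j$ satisfies (3.5) with a fixed $\sigma$. Thus $\|\phi_j\|_{2q}\le C$ in the conditioned process. The same bound holds for $\chi_j$ by the decay of $D^{-1}$.

The momentum $\pi_j$ is the sum of two parts. The first is a standard normal field built from $\pi_0$ and the noise, to which (3.7) applies. The second consists of the increments produced by the integrator in the cycles $l<j$, weighted by $c_1^{j-l}$. At the point $x$, such an increment is bounded by $C\epsilon\sum_y\mathrm{e}^{-m|x-y|}(1+|\phi_l(y)|^2)$, whatever the gauge field. The second part therefore has $\|\cdot\|_q$ norm at most $C\epsilon/(1-c_1)\le C$. □

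## 4. Relative entropy

### 4.1 Preliminaries

For probability measures $\mu=f\Pi$, the relative entropy and the Fisher information are

$$K(\mu|\Pi)=\int\ln f\,\mathrm{d}\mu,\qquad J(\mu|\Pi)=\int|\nabla\ln f|^2\,\mathrm{d}\mu. \tag{4.1}$$

A logarithmic Sobolev inequality (LSI) for $\Pi$, with constant $c$, is the statement

$$K(\mu|\Pi)\le c\,J(\mu|\Pi)\quad\text{for all }\mu. \tag{4.2}$$

The Wasserstein distance $\mathcal W$ is the minimal root-mean-square Riemannian distance among all couplings of two measures. On phase space, $\mathcal W^2$ is thus the minimum of $Vd(s,s')^2$. The following standard facts are used [14,15].

(a) Relative entropy obeys the chain rule, is convex, is jointly lower semicontinuous and does not increase when both measures are mapped by the same function.

(b) If $\Pi$ is a product measure, $K(\mu|\Pi)$ is at most the sum, over the factors, of the average relative entropy of the conditional distribution of that factor given all the others.

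(c) The Haar measure on SU($N$) satisfies an LSI, and $\mathcal N$ does so with $c=1/2$. A product satisfies an LSI with the largest constant of its factors. Multiplying the measure by a density between $\mathrm{e}^{-b}$ and $\mathrm{e}^{b}$ increases the constant by at most a factor $\mathrm{e}^{2b}$. The inequality (4.2) implies $\mathcal W(\mu,\Pi)^2\le4cK(\mu|\Pi)$.

(d) Let $\Pi$ be $\mathcal N$, $P_0$ or $P$, and let $\mu_\tau$ evolve by the Langevin diffusion with generator $\nabla^2+(\nabla\ln\Pi)\cdot\nabla$. If $K(\mu_0|\Pi)<\infty$, then

$$K(\mu_0|\Pi)-K(\mu_\tau|\Pi)=\int_0^\tau J(\mu_\sigma|\Pi)\,\mathrm{d}\sigma,\qquad \mathcal W(\mu_0,\mu_\tau)\le\int_0^\tau J(\mu_\sigma|\Pi)^{1/2}\,\mathrm{d}\sigma. \tag{4.3}$$

In particular, a rotation reduces $K(\cdot|\mathcal N)$ at least by the factor $c_1^2$. For a random state $s$, the entropy of its distribution relative to $P$ is abbreviated by $K[s]$.

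### 4.2 An inequality valid at all couplings

A volume-independent LSI cannot be expected in general. It does hold if a small extensive defect is allowed.

**Lemma 4.1:** *There is a constant $C_0\ge1$ such that, for every integer $\ell\ge1$ and every distribution $\mu$ on phase space,*

$$K(\mu|P)\le\rho^{-1}J(\mu|P)+C_0V/\ell,\qquad \rho=\exp(-C_0\ell^3). \tag{4.4}$$

Proof: For a set $B$ of points, let $U_B$ agree with $U$ on the links starting in $B$ and be equal to $1$ elsewhere. Put $S_B(U)=S(U_B)-S(1)$ and let $P_B\propto \mathrm{e}^{-S_B}$ be the associated distribution of these links. Since $\partial S$ is local, integration of the mixed second derivatives gives, for disjoint sets $B,B'$,

$$|S_{B\cup B'}-S_B-S_{B'}|\le C\sum_{x\in B,\,y\in B'}\mathrm{e}^{-m|x-y|}. \tag{4.5}$$

Let $B$ be a box with longest side $L\ge2$, and cut this side into two nearly equal parts. For the two halves, the right-hand side of (4.5) is at most $CL^3$. By (c), the LSI constant of $P_B$ is then at most $\mathrm{e}^{CL^3}$ times the larger constant of the halves. Four successive cuts reduce the longest side to at most $2L/3$, and the constant for a single point is bounded. The exponents form a geometric series, so $P_B$ satisfies an LSI with constant $\mathrm{e}^{CL^3}$.

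Now divide the lattice into boxes $B$ with sides between $\ell$ and $2\ell$, leaving uncut any direction shorter than $2\ell$. The sum in (4.5), taken over a box and its complement, is at most $C|B|/\ell\le C\ell^3$. This has two consequences. The density of $P$ with respect to $\Pi=\mathcal N\otimes\bigotimes_BP_B$ lies between $\mathrm{e}^{\pm CV/\ell}$. And the conditional distribution under $P$ of the links in $B$, given all other variables, has a density between $\mathrm{e}^{\pm C|B|/\ell}$ with respect to $P_B$. It therefore also satisfies an LSI with constant $\mathrm{e}^{C\ell^3}$.

Thus $K(\mu|P)\le K(\mu|\Pi)+CV/\ell$. Apply (b) to $K(\mu|\Pi)$. In the term belonging to $B$, replace $P_B$ by the conditional distribution under $P$, at the cost $C|B|/\ell$, and use the LSI of the latter. In the term belonging to $v$, use the Gaussian LSI. The resulting Fisher informations add up to $J(\mu|P)$. □

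**Lemma 4.2:** *Let $\ell,\rho$ be as above and let $s$ be a random state with $K[s]=Vy<\infty$. Using independent auxiliary randomness, one can construct a state $s'$ such that*

$$K[s']=V(y-\Delta),\qquad d(s,s')^2\le\rho\Delta,\qquad \Delta\ge\tfrac12\rho^2(y-C_0/\ell)_+, \tag{4.6}$$

*and $\|v'\|_q\le\|v\|_q+C_q$ for all $q\ge1$.*

Proof: Evolve the distribution of $s$ by the Langevin diffusion for $P$ up to time $\tau=\rho$, and let $s'$ have the resulting distribution and be optimally coupled to $s$. The bound on $d$ follows from (4.3) and the Cauchy–Schwarz inequality. Equations (4.3) and (4.4) imply $\Delta\ge0$ and $\Delta\ge(1-\mathrm{e}^{-\rho^2})(y-C_0/\ell)$. Finally, $v'$ has the distribution of $\mathrm{e}^{-\rho}v+(1-\mathrm{e}^{-2\rho})^{1/2}\zeta$, with $\zeta$ an independent standard normal field. □

## 5. Convergence analysis: Thermalization

### 5.1 Strategy

The simulation is accompanied by an auxiliary field, whose entropy is lowered by alternating two operations. The first is the Langevin step of Lemma 4.2. It gains an entropy $\Delta$ per point and displaces the auxiliary field by $(\rho\Delta)^{1/2}$. In the second operation, the auxiliary field is evolved by the SMD algorithm itself, with the noise shifted so as to steer it back to the simulated field. This costs an entropy of order $(\rho\Delta)^{3/4}$ per point, which is less than the gain unless $\Delta$ is of order $\rho^3$.

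Steering a process through a shift of the noise is a known way of proving Harnack inequalities; see ref. [16] for the kinetic case and ref. [17] for the discrete-time entropy bookkeeping. Trading entropy against transport distance goes back to refs. [15,18]. Here the steering path is prescribed in advance. No stability estimate for the molecular dynamics is then needed, and the unbounded forces enter only through their moments.

Fix $n$ and an event $\mathcal E$ determined by $s_0,\zeta_1,\ldots,\zeta_n$, of probability at least $\exp(-V^{1/q})$. The exponent $q\ge2$ is a fixed number, large enough for the finitely many moment estimates in Lemma 5.1. In subsects. 5.2 and 5.3 all distributions are conditioned on $\mathcal E$, so that $\|v_j\|_q\le C$ by Lemma 3.3.

Let $\mathcal F_j$ be the $\sigma$-algebra generated by $s_0,\zeta_1,\ldots,\zeta_j$ and a supply of auxiliary random variables independent of the simulation. After conditioning, the noise need not be Gaussian. Let $\kappa_j$ be the average entropy, relative to $\mathcal N$, of the distribution of $\zeta_j$ given $\mathcal F_{j-1}$. The chain rule gives

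$$\sum_{j=1}^n\kappa_j\le-\ln\mathrm{Prob}(\mathcal E)\le V^{1/q}. \tag{5.1}$$

### 5.2 Steering the auxiliary field

**Lemma 5.1:** *Let $0\le k<l\le n$ and $1\le(l-k)\epsilon\le4$. Let $s'$ be an $\mathcal F_k$-measurable state with finite $K[s']$ and $\|v'\|_q$. Then there is an $\mathcal F_l$-measurable gauge field $U''$ such that*

$$d(U'',U_l)\le C\epsilon, \tag{5.2}$$

$$K[(v_l,U'')]\le K[s']+CV\{d(s',s_k)^{3/2}+\epsilon\}+2\sum_{j=k+1}^l\kappa_j. \tag{5.3}$$

*The constants depend on $s'$ only through an upper bound on $\|v'\|_q$.*

Proof: Relabel the cycles so that $k=0$, and write $d_x=d_x(s',s_0)$ and $d=d(s',s_0)$. Since the group is compact, $\|d_x\|_q\le C$.

*Construction.* On each link choose, measurably, a Lie algebra element $\xi$ of minimal length with $U'=U_0\mathrm{e}^\xi$, and set $\omega=U_0^{-1}(\pi'-\pi_0)U_0$. Fix smooth functions $a_1(\tau),a_2(\tau)$ that vanish for $\tau\ge1$ and satisfy $a_1(0)=\dot a_2(0)=1$ and $\dot a_1(0)=a_2(0)=0$. Define

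$$g(\tau)=\mathrm{e}^{a_2\omega}\mathrm{e}^{a_1\xi},\qquad X(\tau)=\dot gg^{-1}=\dot a_2\,\omega+\dot a_1\,\mathrm{e}^{a_2\omega}\xi\,\mathrm{e}^{-a_2\omega}. \tag{5.4}$$

Since $|\xi|\le C$, the links at $x$ satisfy

$$|g-1|+|X|+|\dot X|\le Cd_x. \tag{5.5}$$

Let $b_j$ be the field whose $\pi$ and $\chi$ components are

$$U_jX(j\epsilon)U_j^{-1}\quad\text{and}\quad a_1(j\epsilon)(\chi'-\chi_0), \tag{5.6}$$

respectively. Define $s'_j=(v_j+b_j,U'_j)$, where $U'_0=U'$ and

$$(\tilde v'_j,U'_{j+1})=I_\epsilon s'_j. \tag{5.7}$$

Then $s'_j$ is $\mathcal F_j$-measurable, $s'_0=s'$ and $b_l=0$. The field $U''$ is taken to be $U'_l$.

By (5.5), $\|v'_j\|_q\le C$ for all $j$. Below, $\mathrm{O}(\epsilon^2)$ denotes a field bounded at $x$ by $\epsilon^2$ times a fixed polynomial in $W_x(v_j)$, $W_x(v'_j)$ and $d_x$. Such a field has $\|\cdot\|_2$ norm at most $C\epsilon^2$.

*Gauge field.* Put $\hat U_j=U_jg(j\epsilon)$. Lemma 3.1 and eqs. (5.4)–(5.6) give

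$$\hat U_{j+1}=\{1+\epsilon\pi_j+\epsilon U_jX(j\epsilon)U_j^{-1}\}\hat U_j+\mathrm{O}(\epsilon^2)=\mathrm{e}^{\epsilon\pi'_j}\hat U_j+\mathrm{O}(\epsilon^2), \tag{5.8}$$

and likewise $U'_{j+1}=\mathrm{e}^{\epsilon\pi'_j}U'_j+\mathrm{O}(\epsilon^2)$. The same unitary factor occurs in both recursions. In the Frobenius norm, which is equivalent to the Riemannian distance, the errors therefore merely add up:

$$\|U'_{j+1}-\hat U_{j+1}\|_2\le\|U'_j-\hat U_j\|_2+C\epsilon^2. \tag{5.9}$$

Since $\hat U_0=U'_0$, $\hat U_l=U_l$ and $l\epsilon\le4$, this proves (5.2). Together with (5.5) it also shows that

$$d(s'_j,s_j)\le C(d+\epsilon). \tag{5.10}$$

*Shift of the noise.* By eq. (2.4),

$$v'_{j+1}=c_1\tilde v'_j+c_2(\zeta_{j+1}+u_j),\qquad c_2u_j=b_{j+1}-c_1(\tilde v'_j-\tilde v_j). \tag{5.11}$$

The shift $u_j$ is $\mathcal F_j$-measurable, because $U_{j+1}$ does not depend on $\zeta_{j+1}$. With the local field $F=\mathcal Lv$, Lemma 3.1 gives

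$$c_2u_j=b_{j+1}-c_1b_j-c_1\epsilon\{F(s'_j)-F(s_j)\}+\mathrm{O}(\epsilon^2). \tag{5.12}$$

From (5.5) and $|U_{j+1}-U_j|\le C\epsilon W_x(v_j)$ it follows that $|b_{j+1}-c_1b_j|\le C\epsilon W_x(v_j)d_x$ at the point $x$. The interpolation used in Lemma 3.2 bounds the $\|\cdot\|_2$ norm of this field by $C\epsilon d^{3/4}$. The term involving $F$ is bounded through (3.3) and (5.10). Since $c_2^2\ge c\epsilon$, the result is

$$\mathrm E(u_j,u_j)\le CV\epsilon\,(d+\epsilon)^{3/2}. \tag{5.13}$$

*Entropy.* The integrator is a bijection that preserves the measure with respect to which $P$ has density proportional to $\mathrm{e}^{-H}$. Hence

$$K[I_\epsilon s'_j]=K[s'_j]+\mathrm E\,\Delta H(s'_j)\le K[s'_j]+CV\epsilon^{p+1}. \tag{5.14}$$

The map $(v,U,\zeta)\to(c_1v+c_2\zeta,U)$ takes $P\otimes\mathcal N$ to $P$. By (5.11) and property (a), $K[s'_{j+1}]-K[I_\epsilon s'_j]$ is therefore at most the average entropy, relative to $\mathcal N$, of $\zeta_{j+1}+u_j$ given $\mathcal F_j$.

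If a random vector has mean $z$ and entropy $\kappa$ relative to $\mathcal N$, then $(z,z)\le2\kappa$ by (c). After a shift by a constant vector $u$, its entropy is

$$\kappa+(u,z)+\tfrac12(u,u)\le2\kappa+(u,u). \tag{5.15}$$

Consequently

$$K[s'_{j+1}]\le K[s'_j]+CV\epsilon^{p+1}+\mathrm E(u_j,u_j)+2\kappa_{j+1}. \tag{5.16}$$

Summing over the at most $4/\epsilon$ cycles and using (5.13) gives (5.3). □

### 5.3 Proof of Theorem 2.2

Set $\alpha=1/q$ and $\mathcal E=\{U_n\in A\}$. Choose cycle numbers $0=n_0<n_1<\ldots<n_R=n$ whose separations in simulation time lie between 1 and 4. Then $R\ge t/4$. Gauge fields $U^{(k)}$, measurable with respect to $\mathcal F_{n_k}$, will be constructed such that

$$d(U^{(k)},U_{n_k})\le C\epsilon,\qquad y_k=V^{-1}K[(v_{n_k},U^{(k)})]<\infty. \tag{5.17}$$

Write $\hat\kappa_k$ for $2V^{-1}$ times the sum of the $\kappa_j$ with $n_{k-1}<j\le n_k$.

To begin with, apply Lemma 5.1 to a state $s'$ drawn from $P$ independently of the simulation. This yields $U^{(1)}$ with $y_1\le C+\hat\kappa_1$.

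Given $U^{(k)}$, apply Lemma 4.2 to $(v_{n_k},U^{(k)})$. The resulting state $s'$ satisfies $d(s',s_{n_k})\le(\rho\Delta_k)^{1/2}+C\epsilon$. Lemma 5.1 then provides $U^{(k+1)}$. The bound on $\|v'\|_q$ derives from the one on $\|v_{n_k}\|_q$, so the constants are the same in every round. Thus

$$y_{k+1}\le y_k-\Delta_k+C(\rho\Delta_k)^{3/4}+C\epsilon+\hat\kappa_{k+1}. \tag{5.18}$$

Young's inequality gives $C(\rho\Delta)^{3/4}\le\frac12\Delta+C'\rho^3$. Together with the lower bound (4.6) on $\Delta_k$, this leads to

$$(y_{k+1}-C_0/\ell)_+\le(1-\tfrac14\rho^2)(y_k-C_0/\ell)_++C(\rho^3+\epsilon)+\hat\kappa_{k+1}. \tag{5.19}$$

Iterating and using (5.1), one obtains

$$y_R\le C\big\{\ell^{-1}+\rho+\epsilon\rho^{-2}+\mathrm{e}^{-\rho^2t/16}+V^{-1/2}\big\}. \tag{5.20}$$

Let $\ell$ be the largest integer with $\rho=\exp(-C_0\ell^3)\ge M^{-1/3}$. If there is no such positive integer, $M$ is bounded by a constant and one takes $\ell=1$. Since $\rho\le1/\ell$, it follows in both cases that $y_R\le C(\ln M)^{-1/3}$.

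In the conditioned process, $U_n$ lies in $A$ with probability 1. Let $A'$ be the neighbourhood of $A$ in (2.9), with radius twice the bound (5.17). By Chebyshev's inequality, $U^{(R)}$ lies in $A'$ with probability at least $3/4$. Property (a), applied to the indicator function of $A'$, now gives

$$\tfrac34\ln\{1/P_0(A')\}\le Vy_R+\ln2. \tag{5.21}$$

This proves (2.9). The statement for $\nu_\infty$ follows from $\nu_n(A)\to\nu_\infty(A)$. □

### 5.4 Proof of Corollary 2.3

Lemma 3.2 implies $|\overline{\mathcal O}(U)-\overline{\mathcal O}(U')|\le Cd(U,U')$. Let $A$ be the set on which the upper bound in (2.10) fails. If the constant in that bound is large enough, then $\lambda\overline{\mathcal O}\ge w_V(\lambda)+2\theta$ on the whole neighbourhood $A'$. Markov's inequality gives $P_0(A')\le \mathrm{e}^{-2\theta V}$, and Theorem 2.2 forces $\nu_n(A)\le\exp(-V^\alpha)$. The lower bound is obtained by replacing $\mathcal O$ by $-\mathcal O$.

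For (2.11), first choose $\lambda$ such that $w(\pm\lambda)/(\pm\lambda)$ is within $\delta/3$ of $w'(0\pm)$. Then take $V_0$ so large that $|w_V(\pm\lambda)-w(\pm\lambda)|\le\lambda\delta/3$ for $V\ge V_0$. Finally take $t_0$, $1/\epsilon_0$ and $V_0$ so large that $2\theta/\lambda+C\epsilon\le\delta/3$. The last assertion holds because $w_V'(0)=\langle\mathcal O_0\rangle$, and the derivatives of convergent convex functions converge wherever the limit is differentiable. □

## 6. Convergence analysis: Stationary state

In this section $\epsilon\le\epsilon_{\max}$, the state $s$ has the stationary distribution and $\tilde s=I_\epsilon s$. There is no conditioning. By Lemmas 3.1 and 3.3, all norms $\|v\|_q$ and $\|\tilde v\|_q$ are bounded.

For exact dynamics, stationarity and Gaussian momenta together are known to lead to the Gibbs property [12]. The argument below is a quantitative version of this principle, in which the energy deficit $\Delta H$ acts as the source of entropy (cf. ref. [19]).

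### 6.1 Entropy production

For any random state, let $h[s]$ be the average entropy, relative to $\mathcal N$, of $v$ given $U$. For a local field $f$, write $\overline f=V^{-1}\sum_xf_x$, and let $f^{\mathcal N}_x(U)$ be the average of $f_x$ over normally distributed $v$.

**Lemma 6.1:** *In the stationary state, $h[s]\le CV\epsilon^{2p}$. Moreover, every local field satisfies*

$$\big|\mathrm E\{\overline f(s)-\overline{f^{\mathcal N}}(U)\}\big|\le C\epsilon^p,\qquad \big|\mathrm E\{\overline f(\tilde s)-\overline f(s)\}\big|\le C\epsilon^{p+1}. \tag{6.1}$$

Proof: Run the algorithm from a Haar-distributed gauge field, so that $K[s_0]$ is finite. By the chain rule, $K$ is the sum of $h$ and the relative entropy of the gauge field. The rotation leaves the latter unchanged and reduces $h$ at least by the factor $c_1^2$. With the identity in (5.14), it follows that

$$K[s_{j+1}]\le K[s_j]+\mathrm E\,\Delta H(s_j)-c_2^2\,h[I_\epsilon s_j]. \tag{6.2}$$

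Average over $0\le j<n$ and let $n\to\infty$ on the given lattice. The moment bounds ensure that $\mathrm E\,\Delta H(s_j)$ converges to its stationary value. Since $K\ge0$ and $h$ is lower semicontinuous,

$$c_2^2\,h[\tilde s]\le\mathrm E\,\Delta H(s)=V\epsilon^{p+1}\,\mathrm E\,\overline e(s). \tag{6.3}$$

Put $h[\tilde s]=V\delta^2$, which is finite by (6.3). Stationarity implies $h[s]\le V\delta^2$.

Apply the transport inequality in (c) at fixed gauge field. It couples $v$ to a standard normal field that is independent of $U$ and at distance $d\le\sqrt2\,\delta$. Lemma 3.2 then gives

$$\big|\mathrm E\{\overline f(s)-\overline{f^{\mathcal N}}(U)\}\big|\le C\delta, \tag{6.4}$$

and the same bound holds for $\tilde s$.

Let $\mathcal G=\sum_i(\partial_i^2-v_i\partial_i)$, where the sum runs over the components of $v$. The average of $f$ over a rotation is

$$\mathrm{e}^{\gamma\epsilon\mathcal G}f=f+\epsilon f',\qquad f'=\gamma\int_0^1\mathrm{d}\tau\,\mathrm{e}^{\tau\gamma\epsilon\mathcal G}\mathcal Gf. \tag{6.5}$$

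The field $f'$ is local, uniformly in $\epsilon$, and has vanishing Gaussian average. By stationarity, $\mathrm E\overline f(s)=\mathrm E\overline f(\tilde s)+\epsilon\,\mathrm E\overline{f'}(\tilde s)$. The bound (6.4) for $\tilde s$ thus yields

$$\big|\mathrm E\{\overline f(\tilde s)-\overline f(s)\}\big|\le C\epsilon\delta. \tag{6.6}$$

It remains to bound $\delta$. Reversibility of the integrator implies $\Delta H(\Theta\tilde s)=-\Delta H(s)$, and hence

$$2\overline e(s)=\{\overline e(s)-\overline e(\Theta s)\}+\{\overline e(\Theta s)-\overline e(\Theta\tilde s)\}. \tag{6.7}$$

The first bracket is odd in $\pi$, so its expectation is at most $C\delta$ by (6.4). The expectation of the second is at most $C\epsilon\delta$ by (6.6). Inserted in (6.3), these bounds give $\epsilon\delta^2\le C\epsilon^{p+1}\delta$, i.e. $\delta\le C\epsilon^p$. □

### 6.2 Proof of Theorem 2.4

The expansion (3.1) and the second bound in (6.1) show that

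$$\mathrm E\,\overline{\mathcal Lf}(s)=-\sum_{l=2}^p\frac{\epsilon^{l-1}}{l!}\,\mathrm E\,\overline{\mathcal L^lf}(s)+\mathrm{O}(\epsilon^p) \tag{6.8}$$

for every local field $f$, uniformly in the volume. Suppose $\mathrm E\,\overline{\mathcal Lf}=\mathrm{O}(\epsilon^k)$ for all local fields and some $k<p$. This is true for $k=0$. Applying the hypothesis to the local fields $\mathcal L^{l-1}f$ on the right of (6.8) raises $k$ by one. By induction, $\mathrm E\,\overline{\mathcal Lf}=\mathrm{O}(\epsilon^p)$.

Now take $f_x=\pi^a(x,\mu)\mathcal O_x$, with $\mu$ and $a$ fixed. Then

$$\mathcal Lf_x=\pi^a(x,\mu)\sum_{y,\nu,b}\pi^b(y,\nu)\,\partial^b_{y,\nu}\mathcal O_x-\mathcal O_x\,\partial^a_{x,\mu}(S_{\rm G}+S_{\rm pf}). \tag{6.9}$$

By eq. (3.2), the Gaussian average of this field is the integrand in (2.12). The first bound in (6.1) therefore proves (2.12) for the average over $x$. The stationary state is unique and hence translation invariant, so the average may be dropped. □

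### 6.3 Remarks

The constants depend on the coupling and on the bound on $D^{-1}$. Nothing is asserted about the continuum limit, or about the Wilson–Dirac operator without infrared regulator.

Corollary 2.3 concerns a fixed accuracy $\delta$. It does not say that, at fixed $\epsilon$, the systematic error stays below a statistical error decreasing like $V^{-1/2}$. The logarithm in (2.8) comes from Lemma 4.1, which allows for free-energy barriers proportional to the surface of a box. That bound is too weak to serve for the tuning of simulation parameters.

## Appendix A

Corollary 2.5 is deduced here from Theorem 2.4 by solving a Poisson equation, a standard device in the analysis of step-size errors [20]. The passage from an LSI to uniform relaxation, through the finite speed of propagation, follows an idea of Stroock and Zegarlinski [21].

Let $i,j$ run over the link directions and set

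$$\mathcal A=\sum_j\{\partial_j^2-(\partial_jS)\partial_j\},\qquad \psi_{x,\tau}=\mathrm{e}^{\tau\mathcal A}\mathcal O_x-\langle\mathcal O_x\rangle. \tag{A.1}$$

For a sequence $I=(i_1,\ldots,i_k)$, write $\partial_I=\partial_{i_1}\cdots\partial_{i_k}$ and $r_I=\max_l|x_{i_l}-x|$.

### A.1 Bounds on derivatives

The Laplacian commutes with all $\partial_i$. The commutator $[\partial_I,\mathcal A]$ therefore consists of two kinds of terms. The first are $(\partial_{I'}\partial_jS)\,\partial_{I\setminus I'}\partial_j$, with $I'$ a non-empty subsequence of $I$. Their coefficients decay exponentially in the distances of the points of $I'$ from $x_j$. The second are $(\partial_jS)[\partial_I,\partial_j]$. There are boundedly many of these, and they are derivatives of order $k$ on the same links as $I$. Moreover,

$$\partial_I\mathrm{e}^{\tau\mathcal A}f=\mathrm{e}^{\tau\mathcal A}\partial_If+\int_0^\tau\mathrm{d}\sigma\,\mathrm{e}^{(\tau-\sigma)\mathcal A}[\partial_I,\mathcal A]\,\mathrm{e}^{\sigma\mathcal A}f. \tag{A.2}$$

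The semigroup contracts the supremum norm. For small $m$, Gronwall's inequality thus applies to the maximum of $\mathrm{e}^{mr_I}\sup|\partial_I\psi_{x,\tau}|$ over all $I$ of length $1$ to $k$. It gives

$$|\partial_I\psi_{x,\tau}|\le C\mathrm{e}^{C\tau-mr_I}. \tag{A.3}$$

Let $N_k(f)$ be the largest supremum norm of the derivatives of $f$ of order $0$ to $k$. The same argument without weights shows that $N_k(\mathrm{e}^{\tau\mathcal A}f)\le CN_k(f)$ for $\tau\le1$.

The Ricci curvature of the group is non-negative and the Hessian of $S$ has bounded operator norm. Under such a lower curvature bound, $|\nabla \mathrm{e}^{\tau\mathcal A}f|\le C\tau^{-1/2}\sup|f|$ for $\tau\le1$, with a constant independent of the dimension (the reverse local Poincaré inequality [14]). Applied to (A.2), this yields $N_{k+1}(\mathrm{e}^{\tau\mathcal A}f)\le C\tau^{-1/2}N_k(f)$. Iterating $k$ times with time step $1/k$, one obtains

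$$N_k(\psi_{x,\tau+1})\le C\sup|\psi_{x,\tau}|. \tag{A.4}$$

### A.2 Uniform relaxation

Start the diffusion generated by $\mathcal A$ from any gauge field $U^*$. At time 1 its entropy relative to $P_0$ is at most $CV$. Indeed, the drift is bounded on each link, so by Girsanov's formula the entropy relative to Brownian motion is at most $CV$, and the heat kernel at time 1 has density at most $\mathrm{e}^{CV}$ with respect to $P_0$. By the assumed LSI and properties (c) and (d), the distribution at time $\tau\ge1$ is then within Wasserstein distance $CV^{1/2}\mathrm{e}^{-c\tau}$ of $P_0$.

Given $U$ and an integer $\ell\ge1$, choose a set $\Gamma$ of at least $V/(2\ell)^4$ points with mutual distances at least $\ell$. Let $U^*$ coincide with the translate of $U$ by $z$ at all distances less than $\ell/2$ from each $z\in\Gamma$. By (A.3),

$$|\psi_{z,\tau}(U^*)-\psi_{0,\tau}(U)|\le C\mathrm{e}^{C\tau-m\ell/4}. \tag{A.5}$$

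The function $\sum_{z\in\Gamma}\mathcal O_z$ has Lipschitz constant at most $C|\Gamma|^{1/2}$, by locality. The Wasserstein bound therefore gives $|\sum_{z\in\Gamma}\psi_{z,\tau}(U^*)|\le C(|\Gamma|V)^{1/2}\mathrm{e}^{-c\tau}$. Dividing by $|\Gamma|$, one finds

$$|\psi_{0,\tau}(U)|\le C\ell^2\mathrm{e}^{-c\tau}+C\mathrm{e}^{C\tau-m\ell/4}. \tag{A.6}$$

Taking $\ell$ to be a large multiple of $\tau$ shows that $\sup|\psi_{x,\tau}|$ decays exponentially, uniformly in the volume.

### A.3 Proof of Corollary 2.5

By (A.4), the derivatives of $\psi_{x,\tau}$ decay exponentially in $\tau$ as well. A weighted geometric mean of this bound and (A.3), with a small weight on the latter, gives

$$|\partial_I\psi_{x,\tau}|\le C\mathrm{e}^{-c\tau-mr_I}, \tag{A.7}$$

with new constants $c,m>0$. The fields

$$Z_i=-\sum_x\int_0^\infty\mathrm{d}\tau\,\partial_i\psi_{x,\tau} \tag{A.8}$$

are therefore local observables centred at $x_i$. Since $\mathcal A\psi_{x,\tau}=\partial_\tau\psi_{x,\tau}$, they satisfy

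$$\frac1V\sum_i\{\partial_iZ_i-Z_i\,\partial_iS\}=\overline{\mathcal O}-\langle\mathcal O_0\rangle. \tag{A.9}$$

Integrating with respect to $\nu_\infty$ and applying Theorem 2.4 to each term proves (2.13). □
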